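# Truthful Electricity Scheduling in Microgrids

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quality-of-service in electricity (QoSE) contract lets a microgrid block a fraction $\delta$ of the elastic demand that a resident requests. Blocking saves most when prices are high, but a resident can exhaust the allowance by requesting energy that it does not need. We ask how much of the saving survives if such padding must be unprofitable, with no payments and no knowledge of how demand varies with price. For long-run averages and any finite set of exogenous prices, we determine the optimal worst-case fraction exactly. An online scheduler attains it, and is truthful in the long run on every trace, even against a resident who knows the future. For the worst price set of spread $\kappa$, the fraction is asymptotic to $1/(\ln(1/\delta)\ln\kappa)$ when $1/\delta$ and $\kappa$ grow at polynomially related rates. Blocking by coin tossing keeps only $\delta+(1-\delta)/\kappa$. The same fraction as for the worst price set is optimal in a large microgrid with renewables, batteries and an unconstrained tie line, up to small per-device errors and a finite-battery term.

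## I. Introduction

A microgrid (MG) can lower its operating cost by declining part of its load. In the framework of Huang, Mao and Nelms [1], basic usage is always served, while up to a fraction $\delta$ of each resident's *quality usage* may be blocked. The controller enforces this QoSE contract with a virtual queue and steers the outages toward expensive slots. It needs no statistics of demand or price.

The contract is measured on requests, and the residents choose their requests. Suppose that a fraction $\delta=0.07$ of the slots have a peak price, and that a resident needs one unit with probability $0.1$ in every slot. A cost-optimal scheduler blocks all of its peak demand. Now let the resident place a request in *every* peak slot. The allowance then covers only a fraction $\delta+0.1(1-\delta)=0.163$ of its peak requests. The recorded QoSE is unchanged, but 84% of the true outage, and of the saving from it, has disappeared.

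The benchmark policy of [1], which blocks each request with probability $\delta$, is immune to this. It also ignores prices. We ask: **what is the largest fraction of the optimal saving that a scheduler can guarantee without rewarding false requests?**

Consider schedulers that use no payments, and residents who minimize their expected unserved energy. Let $d_c$ be a resident's average demand at price $c$, and let $G(d)$ be the saving from blocking its most expensive $\delta$-fraction. For a finite set of exogenous prices, the long-run answer is $1/\Gamma$, where

$$
\Gamma=\frac1\delta\;\max_{d\ge0,\ \sum_c d_c=1}\ \int_0^\infty G(d^\tau)\,\mathrm d\tau,
\qquad d^\tau_c=e^{-\tau c}d_c. \tag{1}
$$

The upper limit comes from a chain of residents with demands $d^\tau$, each of whom can imitate the previous one. The dual of this chain is a curve of blocking schedules. Our scheduler learns the mixture of these schedules that is best *for the resident*, and the curve is shaped so that this choice also delivers the required saving. A random learning rate extends truthfulness to arbitrary traces.

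Section II gives the model and the upper limit. Section III develops the scheduler and extends it to a large MG with renewables and storage. Section IV evaluates $\Gamma$. Section V discusses related work, and Section VI concludes. The lemmas are proved in the appendices.

**Table I. Notation**

| Symbol | Description |
|---|---|
| $\mathcal C$, $m$, $\kappa$ | price set, its size, ratio of highest to lowest price |
| $a(t)$, $\alpha(t)$, $p(t)$ | needed, requested and granted quality usage |
| $I(t)$, $J(t)$ | recorded and true outage |
| $Z(t)$, $V$ | QoSE virtual queue and its barrier |
| $G(d)$ | optimal saving for demand profile $d$ |
| $\mathcal B$, $f(d)$ | menu of blocking schedules, least outage in it |

## II. System Model and Problem Formulation

### A. System Model

We first assume that blocking one unit in slot $t$ saves the market price $C(t)$. This holds, for example, while the MG is importing. Residents can then be scheduled separately, so we consider one of them. Section III-D removes this assumption.

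Fix $0<\delta<1$. Choose units so that prices lie in a finite set $\mathcal C\subset(0,1]$ of size $m$, and quality usage lies in $[0,1]$. A *trace* is any sequence $(a(t),C(t))_{t\ge0}$ of needs and prices.

In slot $t$ the resident requests $\alpha(t)\in[0,1]$. The scheduler sees the requests and prices so far, may randomize, and grants $p(t)\in[0,\alpha(t)]$. The recorded and true outages are

$$
I(t)=\alpha(t)-p(t),\qquad J(t)=[a(t)-p(t)]^+ .
$$

The resident is *honest* if $\alpha=a$. A general *strategy* may use the entire trace, private randomness, and all random draws that the scheduler has already made.

The *profile* of a stationary input is the vector $d_c=\mathbb E[a(t)\mathbf 1\{C(t)=c\}]$. Write $|d|=\sum_c d_c$. With an honest resident and full information, the largest saving per slot that the contract permits is

$$
G(d)=\max\Big\{\sum_c c\,z_c:\ 0\le z\le d,\ |z|\le\delta|d|\Big\}.
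$$

Linear programming duality gives the familiar formula [2]

$$
G(d)=\min_{\theta\ge0}\langle d,\phi_\theta\rangle,\qquad \phi_\theta(c)=[c-\theta]^++\delta\theta. \tag{2}
$$

The minimum is attained at the quantile

$$
\theta_d=\min\Big\{c\in\mathcal C:\sum_{c'>c}d_{c'}\le\delta|d|\Big\}.
$$

Thus $G$ is nondecreasing, positively homogeneous, superadditive, and 1-Lipschitz in $\ell_1$.

Define $\Gamma$ by (1), and put $\gamma^*=1/\Gamma$. Since $\delta\sum_c c\,d_c\le G(d)\le\sum_c c\,d_c$, we have $\delta\le\gamma^*\le1$. Rescaling the prices does not change $\Gamma$. Let $\bar\Gamma(\delta,\kappa)$ be its supremum over finite sets $\mathcal C\subset[1/\kappa,1]$.

### B. Problem Formulation

Unless stated otherwise, sums over time run over $0\le t<T$. We call a scheduler

1. *compliant* if, on every trace with honest requests, $\mathbb E\sum I\le\delta\sum a+o(T)$;
2. *truthful* if, on every trace, no strategy lowers $\mathbb E\sum J$ by more than $o(T)$ compared with honesty;
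3. *$\gamma$-efficient* if, on every stationary ergodic input with profile $d$ and honest requests, $\mathbb E\sum CI\ge\gamma TG(d)-o(T)$.

We seek the largest $\gamma$ for which all three can hold. By Fatou's lemma, the first two properties carry over to random traces.

**Theorem 1.** *A compliant, truthful and $\gamma$-efficient scheduler has $\gamma\le\gamma^*$. This holds even if the properties are required only for i.i.d. inputs with $a(t)\in\{0,1\}$ and a known price distribution of full support.*

*Proof.* Let the prices be i.i.d. with law $\mu$, and fix a nonzero profile $d\le\mu$. A resident of *type* $\tau$ needs one unit with probability $d^\tau_c/\mu_c$ when the price is $c$, and otherwise needs nothing. For an honest resident of this type, put

$$
z^\tau_c=\frac1T\,\mathbb E\sum I(t)\mathbf 1\{C(t)=c\}.
$$

Fix $h>0$. Type $\tau+h$ can imitate type $\tau$ by adding unit requests at random in its idle slots. Given all prices, requests and grants, a request at price $c$ is then genuine with probability $e^{-hc}$. The imitator's expected true outage per slot is therefore $\sum_c e^{-hc}z^\tau_c$.

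Suppose that imitation gains at most $\varepsilon$ per slot. Since $1-e^{-hc}\ge(1-e^{-h})c$,

$$
|z^\tau|-|z^{\tau+h}|\ge(1-e^{-h})\sum_c c\,z^\tau_c-\varepsilon .
$$

Sum this over $\tau=0,h,\dots,(j-1)h$, and use $|z^{jh}|\ge\sum_c c\,z_c^{jh}$. We obtain

$$
(1-e^{-h})\sum_{l=0}^{j}\sum_c c\,z^{lh}_c\le|z^0|+j\varepsilon. \tag{3}
$$

As $T\to\infty$, the three properties give

$$
\gamma(1-e^{-h})\sum_{l=0}^jG(d^{lh})\le\delta|d|.
$$

The function $G(d^\tau)$ is nonincreasing in $\tau$. Letting $j\to\infty$ and then $h\to0$ yields $\gamma\int_0^\infty G(d^\tau)\,\mathrm d\tau\le\delta|d|$. Take $d$ to be a small multiple of a maximizer in (1). ∎

*Remark 1 (fines).* Suppose that the resident also loses $\beta$ per unit granted but not needed. The imitator's loss then increases by $\beta\sum_c(1-e^{-hc})(d^\tau_c-z^\tau_c)$, and the same summation gives

$$
\gamma\le\frac{\delta+\beta}{(1+\beta)\,\delta\Gamma}.
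$$

Theorem 5 shows that $\delta\Gamma$ can be arbitrarily close to 1. Hence no fixed fine restores the full saving for all price sets.

## III. Optimal Truthful Scheduling

### A. Properties of the Optimal Menu

A *blocking schedule* $b\in[0,1]^{\mathcal C}$ blocks a request at price $c$ with probability $b_c$. On profile $d$ it causes outage $\langle d,b\rangle$ and saves $\sum_c c\,d_cb_c$.

**Lemma 1.** *There is a compact convex menu $\mathcal B\subset[0,\gamma^*]^{\mathcal C}$, depending only on $\delta$ and $\mathcal C$, with the following properties.*

1. *It contains a schedule $b^0$ with $b^0_c\le\delta$ for all $c$.*
2. *Put $f(d)=\min_{b\in\mathcal B}\langle d,b\rangle$. For all $d\ge0$, $b\in\mathcal B$ and $0<h\le1$,*

$$
\sum_c c\,d_cb_c\ \ge\ \gamma^*G(d)-\frac{\langle d,b\rangle-f(d)}h-h|d|. \tag{4}
$$

The proof is in Appendix A. By the first property, the resident's preferred schedule meets the contract. By the second, with $h\to0$, that schedule saves at least $\gamma^*G(d)$. The scheduler can therefore optimize on the resident's behalf.

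### B. Scheduling Algorithm

Choose integers $r\ge2$ and $H\ge1$. Set $H_i=Hr^{2i}$ for $0\le i\le r$, and $V=2+mH_r$. Let $\Pi_{\mathcal B}$ be Euclidean projection onto $\mathcal B$, and let $\mathbf e_c$ be the unit vector of price $c$.

**Algorithm 1: Truthful electricity scheduling**

1. Draw a *scale* $i$ uniformly from $\{1,\dots,r\}$. Set $\eta=r/H_i$, $b(0)=b^0$ and $Z(0)=0$. Repeat steps 2–4 in every slot.
2. Observe $C(t)$ and $\alpha(t)$. Toss a coin $\xi(t)\in\{0,1\}$ with mean $q(t)=b_{C(t)}(t)$.
3. If $\xi(t)=1$ and $Z(t)\le V$, grant nothing. Otherwise grant $\alpha(t)$.
4. Update

$$
\begin{aligned}
Z(t+1)&=[Z(t)-\delta\alpha(t)]^++I(t),\\
b(t+1)&=\Pi_{\mathcal B}\big(b(t)-\eta\,\alpha(t)\,\mathbf e_{C(t)}\big).
\end{aligned}
$$

The queue $Z$ is the QoSE virtual queue of [1], used here only as a safeguard. The update of $b$ is online gradient descent [3]. Note that $\eta\le1/r$ and $V\ge2+m/\eta$.

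A resident might try to profit by triggering the safeguard. Let $w(t)=\alpha(t)\xi(t)\mathbf 1\{Z(t)>V\}$ be the energy granted in this way.

**Lemma 2.** *Let $V\ge2+m/\eta$. If each request and price is chosen before that slot's coin, possibly adaptively, then $\mathbb E\sum w\le5\eta T$. The same holds, with the largest possible $\eta$, if $b$ is reset to $b^0$ and $\eta$ is redrawn at prescribed times.*

The proof is in Appendix B.

For a block $B$ of slots, let $d[B]_c=\sum_{t\in B}a(t)\mathbf 1\{C(t)=c\}$. Cut the first $T$ slots into consecutive blocks of a given length, the last possibly shorter, and define

$$
F_i=\sum_{H_i\text{-blocks }B}f(d[B]),\qquad G_H=\sum_{H\text{-blocks }B}G(d[B]).
$$

Thus $G_H$ is the saving of a clairvoyant scheduler that honors the contract in each $H$-block. This is the lookahead benchmark of [6].

**Lemma 3.** *Fix any trace and any scale $i$. For arbitrary requests,*

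$$
\sum a\,q\ge F_{i-1}-T/r. \tag{5}
$$

*For honest requests,*

$$
\sum a\,q\le F_i+mT/r+V, \tag{6}
$$

$$
\sum C\,a\,q\ge\gamma^*G_H-\sqrt r\,(F_i-F_{i-1}+V)-(m+3)T/\sqrt r. \tag{7}
$$

The proof is in Appendix C.

### C. Performance Analysis

**Theorem 2.** *On every trace and for every $T$, Algorithm 1 has the following guarantees.*

1. *Under any strategy, every window of slots surely satisfies*

$$
\sum_{t=t_1}^{t_2}I(t)\le\delta\sum_{t=t_1}^{t_2}\alpha(t)+V+1. \tag{8}
$$

2. *No strategy lowers the expected true outage by more than $(m+7)T/r+V$.*
3. *With honest requests, the expected saving is at least $\gamma^*G_H-(m+9)T/\sqrt r-\sqrt r\,V$.*

*Proof.* The queue rises by at most 1 per slot, and does not rise when $Z>V$. Hence $Z\le V+1$. Summing $Z(t+1)\ge Z(t)+I(t)-\delta\alpha(t)$ gives (8).

Since $0\le F_i\le T$, averaging over the scale gives

$$
\mathbb E[F_i-F_{i-1}]=\frac{F_r-F_0}r\le\frac Tr. \tag{9}
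$$

This telescoping over random scales is borrowed from selective prediction [4], [5].

Under any strategy, $J\ge a\xi-w$ in each slot. By (5) and Lemma 2, $\mathbb E\sum J\ge\mathbb EF_{i-1}-6T/r$. An honest resident has $J\le a\xi$, so (6) bounds its expected outage by $\mathbb EF_i+mT/r+V$. Subtracting and using (9) proves part 2.

With honest requests, $CI\ge Ca\xi-w$. Part 3 follows from (7), (9) and Lemma 2. ∎

**Theorem 3.** *A compliant, truthful and $\gamma$-efficient scheduler exists if and only if $\gamma\le1/\Gamma$.*

*Proof.* Necessity is Theorem 1. For sufficiency, run Algorithm 1 afresh in epochs $r=2,3,\dots$, with parameters $r$ and $H=r$. Let $V_r$ be the barrier in epoch $r$, and give that epoch length $T_r=rV_{r+1}$.

If $T$ falls in epoch $R$, then

$$
\sum_{r\le R}\sqrt r\,V_r=O(1)+\sum_{r<R}\frac{\sqrt{r+1}}r\,T_r=o(T).
$$

Apply Theorem 2 in each epoch, conditionally on the past. All its error terms add up to $o(T)$, which gives compliance and truthfulness.

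On a stationary ergodic input, the $L^1$ ergodic theorem and the Lipschitz property of $G$ give $\mathbb EG(d[B])=rG(d)+o(r)$ for blocks of length $r$. At most one block is incomplete, and its length is $o(T)$. This gives $\gamma^*$-efficiency. ∎

*Remark 2 (a smaller barrier).* The barrier in Theorem 2 is exponentially large in $r$. If the input is i.i.d. and the resident cannot see the future, one can use a fixed $\eta\le1$ and $V=2+m/\eta$. Then $b(t)$ is independent of $(a(t),C(t))$, so every strategy has $\mathbb E[aq]=\mathbb E\langle d,b(t)\rangle\ge f(d)$. Honesty gives $\mathbb E\sum aq\le Tf(d)+(V+\eta T)/2$, by (14) in Appendix B. By Lemma 2, lying gains at most $6\eta T+V$. By (4) with $h=\sqrt\eta$, the expected saving is at least $\gamma^*TG(d)-7\sqrt\eta\,T-V/\sqrt\eta$.

### D. Renewable Energy, Storage and Two-Way Trading

We now consider the coupled MG of [1], with no limit on the tie line. There are $N$ residents with tolerance $\delta$ and $K\ge0$ batteries, making $M=N+K$ *devices*. A trace also specifies the renewable supply $P(t)$ and the selling price $W(t)$, where $1/\kappa\le W(t)\le C(t)\le1$. Prices need not lie in a finite set.

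Battery $k$ has net charge $u_k(t)\in[-D_k^{max},R_k^{max}]$. Both rate limits lie in $[\rho,1]$ for some $\rho>0$, and the usable capacity is at least $V_b+2$ for some $V_b>0$. We measure its level by the virtual queue $X_k=E_k-E_k^{min}-V_b-1$, and assume $X_k(0)=0$. The net import and its cost are

$$
x=\sum_np_n+\sum_ku_k-P,\qquad \mathrm{cost}_t(x)=\max_{W(t)\le\pi\le C(t)}\pi x .
$$

Let $y_H^*$ be the least total cost of a clairvoyant schedule that, in each $H$-block, honors every contract and has zero net charge for every battery. Let $y_H^0$ be the same minimum with no blocking. The saving available from the contracts is $y_H^0-y_H^*$.

**Theorem 4.** *Let $\gamma=1/\bar\Gamma(\delta,\kappa)$. For all $\varepsilon>0$ and $H\ge1$ there are $V$, $T_f$ and $M_0$, depending only on $\varepsilon,H,\delta,\kappa,\rho,V_b$, with the following property. If $M\ge M_0$, an online scheduler guarantees, on every trace and for every multiple $T$ of $T_f$, that:*

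1. *the battery limits hold, and (8) holds for every resident;*
2. *if the others are honest, no resident can lower its expected true outage by more than $\varepsilon T$;*
3. *if all are honest, the expected cost is at most*

$$
y_H^0-\gamma\,(y_H^0-y_H^*)+\Big(\varepsilon M+\frac{KH}{2V_b}\Big)T .
$$

*The statement is false for every larger $\gamma$.*

The term $KH/(2V_b)$ is the usual finite-battery gap of Lyapunov scheduling. It is small per battery only when $V_b\gg H$.

*Proof.* **Construction.** Let $\mathcal C\subset[1/\kappa,1]$ be a grid of mesh $\sigma$ containing both endpoints. Its constant satisfies $\gamma^*\ge\gamma$.

A frame consists of $T_0$ working slots followed by $T_1$ reset slots, and $T_f=T_0+T_1$. Here $T_0$ is a multiple of $H$, and $T_1$ is the least multiple of $H$ that is at least $(V_b+1)/\rho$. In the reset slots, all requests are granted and every $X_k$ is returned to 0.

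In a working slot, each device receives an internal price from $\mathcal C$. Resident $n$ is served by its own copy of Algorithm 1 at its price $\pi_n$. After the working slots, its schedule is reset to $b^0$ and its scale is redrawn. Its queue $Z$ is never reset. Lemma 2 still applies, because reset slots can only lower $Z$.

Battery $k$ charges at full rate if $X_k<-V_b\pi_k$, and otherwise discharges at full rate. This keeps $X_k\in[-V_b-1,1]$, so part 1 holds.

To choose the internal prices, split the devices into $g=\lceil M^{1/3}\rceil$ fixed groups of nearly equal size. Start with every device at $W(t)$, rounded up to the grid. Raise one group at a time by one grid step, cyclically, until every device is at $C(t)$, rounded up. This lists at most $gm$ configurations. Each has a planned import

$$
\hat x=\sum_n\alpha_n(1-q_n)+\sum_ku_k-P,
$$

and consecutive values differ by $O(M^{2/3})$. After the requests arrive, draw $\nu$ uniformly from $[0,M^{2/3}]$. Use the first configuration with $\hat x\le\nu$, or the last one if there is none.

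**Incentives.** We use the principle that a noisy aggregate limits each participant's influence [7], [8]. Fix a frame and a resident $n$, and let the others be honest. Consider a *shadow run* with the same random draws, in which $n$ requests nothing. Its internal prices depend on neither the strategy nor the scale of $n$.

As long as the two runs have chosen the same configurations, their planned imports differ by at most 1 in every configuration. They therefore separate in the next slot with probability at most $gm/M^{2/3}$. They agree throughout the frame except with probability at most

$$
\zeta=T_0\,gm/M^{2/3}.
$$

Lemma 3 holds pathwise, so it applies to the prices that $n$ actually receives. Replacing $F_i$ or $F_{i-1}$ by its value for the needs of $n$ at the shadow prices changes the expectation by at most $\zeta T_0$. The shadow values satisfy (9), and are the same under honesty and under any strategy. As in Theorem 2, the gain per slot is at most

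$$
e_1=(m+7)/r+2\zeta+V/T_0 .
$$

**Cost.** Let everyone be honest. Let $(I^*,u^*,x^*)$ and $(0,u^0,x^0)$ be the outages, charges and imports of the two benchmarks. The sums below run over the working slots of one frame.

For resident $n$ we have $G_H\ge\sum\pi_nI_n^*$ pathwise. By (7) and the shadow run,

$$
\mathbb E\sum\pi_na_nq_n\ge\gamma\,\mathbb E\sum\pi_nI_n^*-e_2T_0, \tag{10}
$$

where $e_2=(m+4)/\sqrt r+\sqrt r\,(2\zeta+V/T_0)$.

Put $u'=\gamma u^*+(1-\gamma)u^0$. The battery rule minimizes $(X_k+V_b\pi_k)u_k$, so

$$
\tfrac12\big(X_k(t+1)^2-X_k(t)^2\big)+V_b\pi_k(u_k-u'_k)\le\tfrac12+X_k(t)u'_k .
$$

In each $H$-block, $u_k'$ sums to zero and $X_k$ moves by at most 1 per slot. The last term therefore sums to at most $H(H-1)/2$ per block. Since $X_k$ starts at zero,

$$
\sum\pi_k(u_k-u'_k)\le HT_0/(2V_b). \tag{11}
$$

In every working slot there is a price $\pi\in[W,C]$, within $2\sigma$ of all the internal prices, such that

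$$
\mathrm{cost}_t(\hat x)\le\pi\hat x+O(M^{2/3}). \tag{12}
$$

If the first configuration has $\hat x\le\nu$, take $\pi=W$. If no configuration does, then $\hat x>0$, and we take $\pi=C$. Otherwise $|\hat x|=O(M^{2/3})$, and we take the smaller of $C$ and the lowest internal price.

Replace the internal prices in (10) and (11) by $\pi$, and add over devices. This gives

$$
\mathbb E\sum\pi\hat x\le\mathbb E\sum\pi\big(\gamma x^*+(1-\gamma)x^0\big)+\Big((e_2+4\sigma)M+\frac{KH}{2V_b}\Big)T_0 .
$$

On the right, use $\pi x\le\mathrm{cost}_t(x)$ for both benchmarks. On the left, use (12).

The residents' coins are independent. With Lemma 2, this shows that the actual import differs from $\hat x$ by at most $\sqrt N+5N/r$ in time-averaged expected absolute value. The cost is 1-Lipschitz in the import. In a reset slot, any two schedules differ in cost by at most $2M$. Thus part 3 holds with $\varepsilon$ replaced by

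$$
e_3=e_2+4\sigma+5/r+2T_1/T_0+O(M^{-1/3}).
$$

Choose $\sigma$ small, and then $r$, $T_0$ and $M_0$ large, in that order. This makes $e_1,e_3\le\varepsilon$.

**Optimality.** Suppose that the statement holds for some $\gamma$. Take $K=0$, $P=0$ and $W=C$, with the i.i.d. prices of Theorem 1 on any finite $\mathcal C\subset[1/\kappa,1]$. Give each resident an independent uniform type in $\{0,h,\dots,jh\}$. Define $z^\tau$ by conditioning on a resident's own type and averaging over residents.

Part 2 gives (3), and part 1 gives $|z^0|\le\delta|d|+(V+1)/T$. Part 3 gives

$$
\sum_{l=0}^j\sum_c c\,z_c^{lh}\ge\gamma\sum_{l=0}^jG(d^{lh})-(j+1)(\varepsilon+\varepsilon_H),
$$

where $\varepsilon_H\to0$ as $H\to\infty$ by the law of large numbers. Let $T\to\infty$, and then $\varepsilon\to0$ and $H\to\infty$. The end of the proof of Theorem 1 yields $\gamma\le1/\Gamma$. Since $\mathcal C$ was arbitrary, $\gamma\le1/\bar\Gamma$. ∎

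## IV. Evaluation

### A. Value of the Optimal Fraction

**Theorem 5.**

1. *For two prices with ratio $\kappa$, we have $\Gamma=1+(\kappa-1)y$, where $y\in(0,1)$ solves $\delta\kappa y=(1-\delta)(1-y)^\kappa$.*
2. *If $\delta\le1/e$, then $\bar\Gamma\le1+\ln(1/\delta)(2+\ln\kappa)$.*
3. *If $\delta\to0$ and $\kappa\to\infty$, with $\ln\ln\kappa=o(\ln(1/\delta))$ and $\ln\ln(1/\delta)=o(\ln\kappa)$, then $\bar\Gamma\sim\ln(1/\delta)\ln\kappa$.*
4. *For fixed $\delta$, we have $\bar\Gamma\to1/\delta$ as $\kappa\to\infty$.*

*Proof.* Rescale the prices to lie in $[1,\kappa]$. For a function $\theta(\cdot)\ge0$, put

$$
\psi_c(\theta)=\int_0^\infty e^{-\tau c}\phi_{\theta(\tau)}(c)\,\mathrm d\tau .
$$

By (2), $\delta\Gamma\le\max_c\psi_c(\theta)$.

(1) Let $\theta(\tau)$ equal $\kappa$ before time $s$ and 1 afterwards. With $y=1-e^{-s}$,

$$
\psi_1=\delta+\delta(\kappa-1)y,\qquad \psi_\kappa=\delta+(1-\delta)\frac{\kappa-1}\kappa(1-y)^\kappa .
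$$

These agree at the stated root, which gives the upper bound. For equality, choose $d$ so that $d^s$ has exactly a fraction $\delta$ of its mass at $\kappa$. Then $\theta(\tau)$ attains the minimum in (2) for every $d^\tau$.

(2) Put $\ell=\ln(1/\delta)\ge1$ and $\theta(\tau)=\ell\min\{\kappa,1/\tau\}$. Then $\int_0^\infty e^{-\tau c}\theta(\tau)\,\mathrm d\tau\le\ell(2+\ln\kappa)$. The term $[c-\theta(\tau)]^+$ is at most $c$ and vanishes for $\tau\le\ell/c$. It therefore contributes at most $e^{-\ell}=\delta$ to $\psi_c$.

(3) Fix $0<\varepsilon<1$, and let $\mathcal C$ consist of the $m$ powers of $1+\varepsilon$ in $[1,\kappa]$. Put mass $\varepsilon/m$ at every price, and a further $1-\varepsilon$ at price 1. Set $\ell=\ln(\varepsilon/(m\delta))$, so that $\ell\sim\ln(1/\delta)$.

For $\ell/\kappa\le\tau\le\varepsilon$, let $c$ be the largest price not exceeding $\ell/\tau$. Then $d^\tau_c\ge\delta\ge\delta|d^\tau|$, so $G(d^\tau)\ge\delta|d^\tau|c$. Also $c\ge\ell/((1+\varepsilon)\tau)$ and $|d^\tau|\ge(1-\varepsilon)e^{-\varepsilon}$. Hence

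$$
\Gamma\ge\frac{(1-\varepsilon)e^{-\varepsilon}}{1+\varepsilon}\;\ell\,\ln\frac{\varepsilon\kappa}\ell .
$$

The last logarithm is asymptotic to $\ln\kappa$. Let $\varepsilon\to0$ and combine with part 2.

(4) Put mass $1/m$ at each price $c_j=R^{2j}$, for $0\le j<m$, where $R\ge2$. The intervals $[1/(Rc_j),R/c_j]$ have disjoint interiors. On the $j$th interval, $|d^\tau|\ge je^{-1/R}/m\ge j/(2m)$. If $j\ge2/\delta$, all demand at $c_j$ can be blocked there, so $G(d^\tau)\ge c_je^{-\tau c_j}/m$. Therefore

$$
\delta\Gamma\ge\Big(1-\frac{2/\delta+1}m\Big)\big(e^{-1/R}-e^{-R}\big).
$$

This tends to 1 as $m,R\to\infty$, and $\Gamma\le1/\delta$ always. ∎

### B. Comparison with a Benchmark

The coin-tossing rule of [1] saves $\delta\sum_c c\,d_c$. For prices in $[1,\kappa]$ and $|d|=1$, we have $\sum_c c\,d_c\ge G(d)+1-\delta$ and $G(d)\le\delta\kappa$. Both are equalities when mass $\delta$ lies at $\kappa$ and the rest at 1. Its worst-case fraction is thus $\delta+(1-\delta)/\kappa$.

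Table II evaluates the two formulas for two-price tariffs. Both tolerances are used in [1], and $\kappa=13$ is close to the price jump reported there.

**Table II. Guaranteed fraction of the optimal saving, two prices**

| $\delta$ | $\kappa$ | Coin tossing | Optimal truthful |
|---|---|---|---|
| 0.07 | 2 | 0.535 | 0.595 |
| 0.07 | 13 | 0.142 | 0.371 |
| 0.03 | 13 | 0.105 | 0.314 |

The advantage can be unbounded. When $\kappa=1/\delta\to\infty$, coin tossing keeps about $2\delta$. The optimal scheduler keeps about $1/\ln^2(1/\delta)$ even for the worst price set. In contrast, part 4 of Theorem 5 shows that coin tossing is worst-case optimal when the price spread is unrestricted.

## V. Related Work

The QoSE contract, both virtual queues and the battery threshold rule come from [1]. That paper, like standard Lyapunov optimization [6], treats requests as given. Inequality (11) is the standard lookahead argument from [6].

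The closest work on electricity is that of Muthirayan et al. [9], who remove the incentive to inflate demand response baselines by using random selection, rewards and penalties. Order inflation under rationing is studied in supply chains [10], [11], where buyers compete for scarce capacity. In our setting, a single resident manipulates a long-run service guarantee. To our knowledge, the saving compatible with truthfulness under such a guarantee has not been determined before.

Without payments, repeated decisions can be made nearly efficient when the type distribution is known [12], or is common to the agents and can be learned [13]. Theorem 1 measures the loss when each resident's distribution is private. Worst-case ratios for truthful mechanisms have been studied for allocation without money [14] and for procurement with transfers [15]. Summing incentive constraints along a family of types is a standard method in mechanism design. The new steps here are the exponentially tilted family and the matching menu. A menu from which an agent minimizes a linear loss is equivalent to a proper scoring rule [16], and Li et al. [17] optimize such rules for a different objective, the incentive to exert effort.

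The random scale follows Drucker [4] and Qiao and Valiant [5]. The latter treat, among other statistics, the least loss of a model class on a block, which is the role of $f(d[B])$ here. We use it to bound the gain from misreporting. The shadow-run argument follows the use of privacy to obtain incentives in large markets [7], [8].

## VI. Conclusion

Without payments or demand statistics, long-run truthfulness reduces the guaranteed saving from a QoSE contract by exactly the factor $\Gamma$ in (1). An online scheduler that learns on the resident's behalf attains this factor. The factor $\bar\Gamma$ plays the same role in a large grid-connected MG. Our results concern risk-neutral residents acting individually, and allow a vanishing gain per slot from lying. Islanded operation, collusion, and the smallest barrier needed on arbitrary traces remain open.

## References

[1] Y. Huang, S. Mao, and R. M. Nelms, "Adaptive electricity scheduling in microgrids," arXiv:1301.0528, 2013.

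[2] R. T. Rockafellar and S. Uryasev, "Optimization of conditional value-at-risk," *J. Risk*, vol. 2, no. 3, 2000.

[3] M. Zinkevich, "Online convex programming and generalized infinitesimal gradient ascent," in *Proc. ICML*, 2003.

[4] A. Drucker, "High-confidence predictions under adversarial uncertainty," *ACM Trans. Comput. Theory*, vol. 5, no. 3, 2013.

[5] M. Qiao and G. Valiant, "A theory of selective prediction," arXiv:1902.04256, 2019.

[6] M. J. Neely, *Stochastic Network Optimization with Application to Communication and Queueing Systems*. Morgan & Claypool, 2010.

[7] M. Kearns, M. Pai, A. Roth, and J. Ullman, "Mechanism design in large games: Incentives and privacy," in *Proc. ITCS*, 2014.

[8] J. Hsu, Z. Huang, A. Roth, T. Roughgarden, and Z. S. Wu, "Private matchings and allocations," in *Proc. STOC*, 2014.

[9] D. Muthirayan, D. Kalathil, K. Poolla, and P. Varaiya, "Mechanism design for demand response programs," arXiv:1712.07742, 2017.

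[10] H. L. Lee, V. Padmanabhan, and S. Whang, "Information distortion in a supply chain: The bullwhip effect," *Management Sci.*, vol. 43, no. 4, 1997.

[11] G. P. Cachon and M. A. Lariviere, "Capacity choice and allocation: Strategic behavior and supply chain performance," *Management Sci.*, vol. 45, no. 8, 1999.

[12] M. O. Jackson and H. F. Sonnenschein, "Overcoming incentive constraints by linking decisions," *Econometrica*, vol. 75, no. 1, 2007.

[13] S. Yin, S. Agrawal, and A. Zeevi, "Online allocation and learning in the presence of strategic agents," arXiv:2209.12112, 2022.

[14] M. Guo and V. Conitzer, "Strategy-proof allocation of multiple items between two agents without payments or priors," in *Proc. AAMAS*, 2010.

[15] D. Bergemann, T. Heumann, and S. Morris, "Procurement without priors: A simple mechanism and its notable performance," Cowles Foundation Discussion Paper 2479, 2025.

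[16] J. McCarthy, "Measures of the value of information," *Proc. Nat. Acad. Sci.*, vol. 42, no. 9, 1956.

[17] Y. Li, J. D. Hartline, L. Shan, and Y. Wu, "Optimization of scoring rules," arXiv:2007.02905, 2020.

## Appendix A: Proof of Lemma 1

Let $\Theta$ be the set of nonincreasing functions $\theta:[0,\infty)\to[0,1]$, and put $\psi_c(\theta)=\int_0^\infty e^{-\tau c}\phi_{\theta(\tau)}(c)\,\mathrm d\tau$.

For $d\ne0$, the fraction of the mass of $d^\tau$ above any fixed price is nonincreasing in $\tau$. Hence $\tau\mapsto\theta_{d^\tau}$ belongs to $\Theta$, and (2) gives

$$
\int_0^\infty G(d^\tau)\,\mathrm d\tau=\min_{\theta\in\Theta}\langle d,\psi(\theta)\rangle .
$$

Consider the set $\{v:v\ge\psi(\theta)\text{ for some }\theta\in\Theta\}$. It is convex because $\phi_\theta(c)$ is convex in $\theta$. It is closed by Helly's selection theorem and dominated convergence. If it omitted $\delta\Gamma\mathbf 1$, strict separation would give $d\ge0$ with $\min_\Theta\langle d,\psi\rangle>\delta\Gamma|d|$, contrary to (1). So some $\theta\in\Theta$ has $\psi_c(\theta)\le\delta\Gamma$ for every $c$.

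For this $\theta$, define

$$
b^\tau_c=\gamma^*\int_0^\infty e^{-sc}\phi_{\theta(\tau+s)}(c)\,\mathrm ds,\qquad\tau\ge0,
$$

and let $\mathcal B$ be the closed convex hull of these vectors. Then $b^0_c=\gamma^*\psi_c(\theta)\le\delta$. For every $h\ge0$,

$$
b^\tau_c=\gamma^*\int_0^he^{-sc}\phi_{\theta(\tau+s)}(c)\,\mathrm ds+e^{-hc}b^{\tau+h}_c. \tag{13}
$$

We next show that $b^\tau_c\le\gamma^*$, using $\delta\theta\le\phi_\theta(c)\le\max\{c,\delta\theta\}$. If $\delta\theta(\tau)\le c$, then $\phi_{\theta(s)}(c)\le c$ for all $s\ge\tau$, and the bound follows from the definition. Otherwise $\phi_{\theta(s)}(c)>c$ for all $s\le\tau$. Applying (13) on $[0,\tau]$ gives

$$
\gamma^*\ge\delta\ge b^0_c\ge\gamma^*(1-e^{-\tau c})+e^{-\tau c}b^\tau_c,
$$

and the bound follows again.

Finally, multiply (13) by $e^{hc}d_c$ and sum over $c$. Since $e^{(h-s)c}\ge1$ for $s\le h$, (2) gives

$$
\sum_ce^{hc}d_cb^\tau_c\ge\gamma^*hG(d)+f(d).
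$$

The left side is linear in the schedule, so the inequality holds throughout $\mathcal B$. Substituting $e^{hc}\le1+hc+h^2$, valid for $h\le1$, and using $b_c\le1$ proves (4). ∎

## Appendix B: Proof of Lemma 2

Projection is nonexpansive, so every $b'\in\mathcal B$ satisfies

$$
\alpha(t)\big(q(t)-b'_{C(t)}\big)\le\frac{\|b(t)-b'\|^2-\|b(t+1)-b'\|^2}{2\eta}+\frac\eta2. \tag{14}
$$

Write $\Delta$ for a one-slot increment, and put

$$
\Phi=\frac{\|b-b^0\|^2}{2\eta},\qquad Y=Z+\Phi,\qquad U=[Y-V/2]^+ .
$$

The diameter of $\mathcal B$ is at most $\sqrt m$, and $\|\Delta b\|\le\eta$. Hence $0\le\Phi\le V/2-1$ and $|\Delta Y|\le1+\sqrt m\le2\sqrt m$. Since $Z\le V+1$, we also have $U\le V$.

Condition on everything before the coin $\xi(t)$. If $U>0$, then $Z>1$, so $\Delta Z=\alpha\xi-w-\delta\alpha$. By (14) with $b'=b^0$, we have $\Delta\Phi\le-\alpha(q-\delta)+\eta/2$. Thus $\mathbb E\Delta Y\le\eta/2-\mathbb Ew$ whenever $U>0$.

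Moreover, $w$ can be positive only if $U>V/2$. Using $U(t+1)^2\le(U+\Delta Y)^2$, we obtain

$$
\mathbb E\,\Delta(U^2)\le V\eta+4m-V\,\mathbb Ew .
$$

Sum over $t$, using $U(0)=0$ and $4m/V\le4\eta$. This gives $\mathbb E\sum w\le5\eta T$. A reset sets $\Phi$ to zero and cannot increase $U$, so the same summation applies with resets. ∎

## Appendix C: Proof of Lemma 3

Let $b[B]$ be the schedule at the start of an $H_{i-1}$-block $B$. Within that block, $\|b(t)-b[B]\|\le\eta H_{i-1}=1/r$, whatever the requests. Therefore

$$
\Big|\sum aq-\sum_B\langle d[B],b[B]\rangle\Big|\le\frac Tr,
\qquad
\sum Caq\ge\sum_B\sum_cc\,d[B]_c\,b[B]_c-\frac Tr. \tag{15}
$$

Since $\langle d[B],b[B]\rangle\ge f(d[B])$, the first inequality gives (5).

Now let $\alpha=a$. On each $H_i$-block, sum (14) with $b'$ equal to the best schedule for that block. There are at most $T/H_i+1$ such blocks, so

$$
\sum aq\le F_i+\Big(\frac T{H_i}+1\Big)\frac m{2\eta}+\frac{\eta T}2\le F_i+\frac{mT}r+V .
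$$

This is (6). Together with (15), it gives, over the $H_{i-1}$-blocks,

$$
\sum_B\big(\langle d[B],b[B]\rangle-f(d[B])\big)\le F_i-F_{i-1}+V+\frac{(m+1)T}r .
$$

Apply (4) to each of these blocks with $h=1/\sqrt r$. Each is a union of $H$-blocks, so superadditivity gives $\sum_BG(d[B])\ge G_H$. The second inequality of (15) now yields (7). ∎
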